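# Optimal placement of noisy measurements for numerical differentiation in the Legendre scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Naumova and Pereverzev bounded the error of numerical differentiation under white noise in the Hilbert scale generated by Legendre polynomials. We determine how far their bounds can be improved when the data are $N$ function values with independent standard Gaussian errors, the smoothness is known, and the nodes may be chosen freely, even sequentially. For the index function $k^\mu$ the optimal $L_2$-error has the order $N^{-(\mu-2)/(2\mu-2)}$ if $2<\mu<4$, $N^{-1/3}\ln^{2/3}N$ if $\mu=4$, and $N^{-(\mu-1)/(2\mu+1)}$ if $\mu>4$. In each case equispaced, Chebyshev and Gauss nodes lose a power of $N$. For $\mu\ge4$ and for analytic classes we find the exact asymptotic constant, which is attained by linear methods with nodes fixed in advance. For $\mu>4$ such optimal nodes must have a limit density proportional to $(1-t^2)^{-3\mu/(4\mu-4)}$. In the analytic case it is proportional to $(1-t^2)^{-3/4}$, so it is not the arcsine law. For $\mu>3$ and for analytic classes we also find the optimal order in the uniform norm.

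**Keywords.** Numerical differentiation, Legendre polynomials, optimal design, minimax risk, Pinsker constant.

**Mathematics Subject Classification.** 65D25, 42C10, 62G08, 62K05.

## 1 Introduction and brief overview

Differentiation amplifies noise, and on a bounded interval the amplification is strongest near the endpoints. Let $P_k$ be the orthonormal Legendre polynomials in $L_2=L_2(-1,1)$, whose norm we denote by $\|\cdot\|$. An index function $\psi$ defines the norm

$$\|y\|_\psi^2=\sum_{k\ge0}\psi^2(k)y_k^2,\qquad y_k=\langle y,P_k\rangle,\quad \psi(0):=\psi(1).$$

In [10], $y$ is observed in white noise of intensity $\delta$, and $y'$ is approximated by a differentiated Fourier–Legendre sum. For $\psi(k)=k^\mu$, $\mu>2$, the resulting $L_2$-risk is $O(\delta^{(\mu-2)/\mu})$, the same as for deterministic noise. The method is then related to Savitzky–Golay filtering of point values.

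White noise models $N\asymp\delta^{-2}$ evenly spread measurements. That it does no more harm than deterministic noise suggests that few degrees of freedom are responsible for the risk. We shall see that they are located at the endpoints. It is therefore natural to ask how much is gained by moving the measurements.

We consider the data

$$Y_i=y(t_i)+\zeta_i,\qquad t_i\in[-1,1],\quad i=1,\dots,N,\tag{1.1}$$

with independent standard Gaussian $\zeta_i$. A *method* consists of a design and an estimator $z$ of $y'$. The design may be sequential: $t_i$ may depend on the earlier data and on an independent randomization. It is *fixed* if the nodes are deterministic. Nodes may be repeated. The risk of a method is

$$\mathcal R=\sup_{\|y\|_\psi\le1}\big(\mathbb E\|y'-z\|^2\big)^{1/2},$$

and $R_N$ is its infimum over all methods. Using the uniform norm of the error instead defines $R_N^C$.

Throughout, $\psi:[1,\infty)\to(0,\infty)$ is known, is non-decreasing and has an *index* $\mu\in(2,\infty]$:

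$$\lim_{k\to\infty}\psi(xk)/\psi(k)=x^\mu\quad\text{for all }x>1.\tag{1.2}$$

This covers both examples of [10], namely $k^\mu$ and $e^{hk}$ with $h>0$, the latter having index $\infty$. Put

$$m=\min\{k\in\mathbb N:\psi(k)\ge k\sqrt N\},\qquad n=\min\{k\in\mathbb N:k\psi^2(k)\ge N\}.$$

We prove that, as $N\to\infty$,

$$R_N\asymp m/\sqrt N\qquad\text{if }2<\mu<4,\tag{1.3}$$

$$R_N^2\sim3\Big(\frac{\ln^2N}{162\pi N}\Big)^{2/3}\qquad\text{if }\psi(k)=k^4,\tag{1.4}$$

$$R_N^2\sim C_\mu\,n^3/N\qquad\text{if }4<\mu\le\infty,\tag{1.5}$$

$$R_N^C\asymp m^2/\sqrt N\qquad\text{if }3<\mu\le\infty.\tag{1.6}$$

Here, with $q=3/(\mu-1)$ and $B=\int_{-1}^1(1-t^2)^{-(3+q)/4}dt$,

$$C_\mu=\frac{2\mu+1}{3}\left(\frac{(\mu-1)B^2}{\pi(\mu+2)(2\mu+1)}\right)^{\frac{2\mu-2}{2\mu+1}},\qquad C_\infty=\frac{B^2}{3\pi}=\frac{\Gamma(1/4)^4}{6\pi^2}.$$

All upper bounds are attained by linear estimators with fixed designs. In the case (1.5), the nodes of every asymptotically optimal fixed design have the limit density

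$$w_\mu(t)=B^{-1}(1-t^2)^{-(3+q)/4}.\tag{1.7}$$

The integral $B$ is finite exactly when $\mu>4$, which explains the threshold. Table 1 compares the orders with those of [10].

| $\psi(k)$ | Norm | Bound of [10], $\delta=N^{-1/2}$ | Optimal order with free nodes |
|---|---|---|---|
| $k^\mu$, $2<\mu<4$ | $L_2$ | $N^{-(\mu-2)/(2\mu)}$ | $N^{-(\mu-2)/(2\mu-2)}$ |
| $k^4$ | $L_2$ | $N^{-1/4}$ | $N^{-1/3}\ln^{2/3}N$ |
| $k^\mu$, $\mu>4$ | $L_2$ | $N^{-(\mu-2)/(2\mu)}$ | $N^{-(\mu-1)/(2\mu+1)}$ |
| $e^{hk}$ | $L_2$ | $N^{-1/2}\ln^2N$ | $N^{-1/2}\ln^{3/2}N$ |
| $k^\mu$, $\mu>3$ | $C$ | $(\ln N/N)^{(\mu-3)/(2\mu)}$ | $N^{-(\mu-3)/(2\mu-2)}$ |
| $e^{hk}$ | $C$ | $N^{-1/2}\ln^{7/2}N$ | $N^{-1/2}\ln^2N$ |

*Table 1. White noise compared with $N$ optimally placed measurements.*

For $\mu>4$ we recover the classical rate [16] for functions with $\mu$ unweighted derivatives, although the Legendre class is much wider.

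Later work on differentiation by orthogonal expansions, such as [8, 15], treats other classes and norms with deterministically perturbed coefficients. For ordinary smoothness classes, the choice of nodes does not improve the rate of global estimation [1, 2]. It does affect constants, and optimal design densities were studied in [3, 11]. Designs for polynomial regression of large degree were studied in [7, 17]. At a single point, free nodes are known to improve the rate [9, 14], and for powers the exponent in (1.6) is the finite-difference exponent for Hölder smoothness $(\mu-1)/2$. To our knowledge, the global results (1.3)–(1.7) are new.

Several of our tools are classical. We use Pinsker's filter and prior [12], localized to small cells as in [5]. The allocation of measurements in proportion to the norms of their weights goes back to [4]. Gaussian priors as a way to handle sequential designs are standard [13], and localized polynomial kernels were used for inverse problems in [6].

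Section 2 contains the lower bounds. Matching methods are constructed in Section 3 for $L_2$ and in Section 4 for $C$. Section 5 discusses the standard grids.

We write $t=\cos\theta$, $\varphi=\sqrt{1-t^2}=\sin\theta$ and $D=d/dt$, and identify functions of $t$ with even periodic functions of $\theta$. Constants $c$ may depend on $\psi$, but not on $N$, $y$ or the small parameter $\eta$. Constants $c_\eta$ and the symbols $O$, $o$ may also depend on $\eta$ and other auxiliary choices. Iterating (1.2) with $x=2$ shows that for each $\nu<\mu$

$$\psi(xk)\ge c\,x^\nu\psi(k),\qquad x,k\ge1,\tag{1.8}$$

and that the reverse inequality holds for $\nu>\mu$. If $\mu<\infty$, then $\psi^2(xn)\,n/N\to x^{2\mu}$ locally uniformly in $x>0$. If $\mu=\infty$, the limit is $0$ for $x<1$ and $\infty$ for $x>1$. We also use the orthogonality of the associated Legendre functions:

$$\|\varphi^jy^{(j)}\|^2=\sum_{k\ge j}\frac{(k+j)!}{(k-j)!}\,y_k^2.\tag{1.9}$$

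## 2 Lower bounds for arbitrary designs

We begin with the obstruction at an endpoint. Let $\theta_i=\arccos t_i$.

**Lemma 2.1.** *Let $0\le\alpha\le2$, and suppose that the design always satisfies*

$$\#\{i:\theta_i\le u\}\le c(1+Nu^\alpha),\qquad u>0.\tag{2.1}$$

*For an integer $K\ge2$ put $\Lambda=\min\{K/\psi(K),(1+NK^{-\alpha})^{-1/2}\}$. Then every estimator has $\mathcal R\ge cK\Lambda$, and every estimator of $y'(1)$ has risk at least $cK^2\Lambda$.*

*Proof.* The polynomial $p(\cos\theta)=\big(\sin(K\theta/2)/(K\sin(\theta/2))\big)^2$ has degree $K-1$ and satisfies $0\le p\le\min\{1,(\pi/K\theta)^2\}$. Hence $\|p\|_\psi\le\psi(K)\|p\|\le c\psi(K)/K$. Summation over dyadic ranges of $\theta$ gives $\sum_ip^2(t_i)\le c(1+NK^{-\alpha})$.

Since $p(1)=1$ and $p(\cos(2\pi/K))=0$, the Cauchy–Schwarz inequality yields $\|p'\|\ge cK$. Also $p'(1)=(K^2-1)/6$.

For small $c_0$ the functions $\pm c_0\Lambda p$ lie in the unit ball. By the chain rule, the Kullback–Leibler divergence between the corresponding laws of the data is $2c_0^2\Lambda^2\,\mathbb E\sum_ip^2(t_i)\le1/2$. The two-point bound [19, Chapter 2] completes the proof. □

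Every design satisfies (2.1) with $\alpha=0$. Taking $K=m-1$, we obtain

$$R_N\ge c\,m/\sqrt N,\qquad R_N^C\ge c\,m^2/\sqrt N.\tag{2.2}$$

For $\mu\ge4$ many degrees of freedom contribute, and we use Gaussian priors.

**Lemma 2.2.** *For each $N$, let $y=\sum_a\vartheta_ag_a$ be a finite sum with smooth $g_a$ and independent $\vartheta_a\sim\mathcal N(0,\sigma_a^2)$. Let $\{e_a\}$ be orthonormal in $L_2$. If $\mathbb P(\|y\|_\psi>1)\to0$ and $\mathbb E\|y'\|^2=O(r_N^2)$, then all methods satisfy*

$$\mathcal R^2\ge\mathbb E\sum_a\frac{\langle g_a',e_a\rangle^2}{\sigma_a^{-2}+\sum_ig_a^2(t_i)}-o(r_N^2).\tag{2.3}$$

*Proof.* The rule that selects the nodes contributes to the likelihood a factor independent of $\vartheta$. Hence the posterior is Gaussian with precision matrix

$$S=\operatorname{diag}(\sigma_a^{-2})+\sum_ig(t_i)g(t_i)^\top.$$

The posterior variance of a linear form $f^\top\vartheta$ is $f^\top S^{-1}f\ge f_a^2/S_{aa}$. Apply this to the forms $\langle y',e_a\rangle$. By Bessel's inequality, the expectation in (2.3) bounds the Bayes risk of every estimator from below.

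Now project the estimator onto the $L_2$-ball of radius $Mr_N$. This does not increase the loss on the event $\{\|y\|_\psi\le1,\ \|y'\|\le Mr_N\}$. Since $\mathbb E\|y'\|^4\le3(\mathbb E\|y'\|^2)^2$, the complement contributes at most $o(r_N^2)+O(r_N^2)/M^2$ to the Bayes risk of the projected estimator. Let $N\to\infty$ and then $M\to\infty$. □

The $g_a$ will come in cosine–sine pairs with equal variances. For a pair we combine the two denominators by $1/x+1/x'\ge4/(x+x')$.

Let $4<\mu<\infty$, and define

$$b^{2+q}=\frac{(\mu-1)B^2}{\pi(\mu+2)(2\mu+1)},\qquad X(\theta)=(b\varphi)^{-1/(\mu-1)},\qquad v_*(\theta)=B^{-1}\varphi^{-(1+q)/2},$$

$$\rho_*(\theta,x)=\big(1-(x/X)^{\mu-1}\big)_+,\qquad s_*=\frac{\rho_*}{(1-\rho_*)v_*},\qquad\lambda=\frac{2(\mu-1)}3\,b^2.$$

For $\mu=\infty$ put $b=q=0$, $X=1$, $\rho_*=1_{\{x<1\}}$ and $\lambda=C_\infty$. Then $s_*=\infty$ for $x<1$ and $s_*=0$ otherwise. In both cases $v_*$ is the density (1.7) in the variable $\theta$, and $C_\mu=b^2+\lambda$.

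For a function $s(\theta,x)\ge0$ and a number $v\ge0$, set

$$F_s(\theta,v)=\frac1{\pi\varphi}\int_0^\infty\frac{x^2\,dx}{1/s(\theta,x)+v},\qquad F=F_{s_*}.$$

For finite $\mu$ we have $X^3/(\varphi v_*)=b^{-q}B^2v_*$ and

$$\int_0^\infty x^2\rho_*\,dx=\frac{(\mu-1)X^3}{3(\mu+2)},\qquad\int_0^\infty x^2\rho_*^2\,dx=\frac{2(\mu-1)^2X^3}{3(\mu+2)(2\mu+1)},$$

$$\int_0^\infty x^{2\mu}s_*\,dx=\frac{(\mu-1)X^{2\mu+1}}{(\mu+2)(2\mu+1)v_*}.$$

It follows that

$$\int_0^\pi F(\theta,v_*)\,d\theta=C_\mu,\qquad-\partial_vF(\theta,v_*)=\frac1{\pi\varphi v_*^2}\int_0^\infty x^2\rho_*^2\,dx=\lambda,\tag{2.4}$$

$$\frac1\pi\int_0^\pi\!\int_0^\infty\varphi\,x^{2\mu}s_*\,dx\,d\theta=1.\tag{2.5}$$

For $\mu=\infty$ we have $F=1/(3\pi\varphi v)$, and (2.4) holds as well. We write $r=n^{3/2}/\sqrt N$.

**Lemma 2.3.** *Let $4<\mu\le\infty$. Every sequence of methods satisfies $\liminf\mathcal R^2/r^2\ge C_\mu$.*

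*Suppose in addition that the designs are fixed and that, along a subsequence, the empirical distributions of the $\theta_i$ converge weakly to a measure whose absolutely continuous part has density $v$. Then along this subsequence*

$$\liminf\mathcal R^2/r^2\ge\int_0^\pi F(\theta,v(\theta))\,d\theta,\tag{2.6}$$

*and the right-hand side exceeds $C_\mu$ unless $v=v_*$ almost everywhere.*

*Proof.* Call $s\ge0$ admissible if it is continuous, has compact support in $(0,\pi)\times(0,\infty)$, and makes the integral in (2.5) smaller than 1. For $\mu=\infty$, replace the last condition by the requirement that the support lie in $\{x<1\}$. There are admissible functions increasing to $s_*$. Fix an admissible $s$.

*Step 1: the prior.* Divide $[0,\pi]$ into $J$ cells $I$ of length $\ell=\pi/J$, with midpoints $\theta_I$ and $\varphi_I=\sin\theta_I$. For large $J$, only cells away from the endpoints have $s(\theta_I,\cdot)\not\equiv0$, and we use only these.

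Given $\eta>0$, choose an even trigonometric polynomial $u_I$ and an odd one $\tilde u_I$, both vanishing at $0$ and $\pi$, such that each of them satisfies

$$u^2\le1_I+\eta\ \text{ on }[0,\pi],\qquad\frac1\ell\int_Iu\,\varphi^{-1/2}d\theta\ge(1-\eta)\varphi_I^{-1/2}.$$

They are obtained by uniform approximation of a continuous cutoff supported in $I$, since $\varphi^{-1/2}$ is convex. For $\xi\in2J\mathbb N$, use in Lemma 2.2 the pair

$$\sqrt{2/\ell}\;u_I\cos\xi\theta,\qquad\sqrt{2/\ell}\;\tilde u_I\sin\xi\theta,\qquad\text{with }\sigma^2=s(\theta_I,\xi/n)/N,$$

omitting terms of zero variance. These are algebraic polynomials in $t$ of degree $\xi+O(1)$. Their $t$-derivatives are uniformly $O(n)$, because the windows vanish at the endpoints. Thus $\mathbb E\|y'\|^2=O(r^2)$.

The squared $L_2$-norms in a pair add up to at most $2(\varphi_I+2\eta/\ell)$, and the points $\xi/n$ have spacing $2\pi/(\ell n)$. Use $\|g\|_\psi\le\psi(\deg g)\|g\|$. For finite $\mu$ this gives

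$$\limsup\mathbb E\|y\|_\psi^2\le\sum_I\frac\ell\pi\Big(\varphi_I+\frac{2\eta}\ell\Big)\int x^{2\mu}s(\theta_I,x)\,dx<1,$$

provided that $J$ is large and then $\eta$ is small. For $\mu=\infty$ the limit is zero.

By trigonometric orthogonality, the map $\vartheta\mapsto y$ has norm $O(1)$ from $\ell_2$ to $L_2$. Hence the covariance operator of $y$ with respect to $\|\cdot\|_\psi$ has norm $O(1/n)$. Its trace is bounded, so $\operatorname{Var}\|y\|_\psi^2\to0$ and $\mathbb P(\|y\|_\psi>1)\to0$.

*Step 2: the Bayes risk.* As $e_a$ take $\sqrt{2/\ell}\,1_I\varphi^{-1/2}\sin\xi\theta$ for the first member of a pair, and the same function with $\cos\xi\theta$ for the second. This system is orthonormal in $L_2(-1,1)$, and the Riemann–Lebesgue lemma gives

$$|\langle g_a',e_a\rangle|\ge(1-\eta-o(1))\,\xi\,\varphi_I^{-1/2}.$$

If $N\ell v_I$ is the number of nodes in $I$, the sums $\sum_ig_a^2(t_i)$ in a pair add up to at most $2N(v_I+\eta/\ell)$. The Riemann sums in $\xi/n$ converge uniformly in $v_I\ge0$, so (2.3) yields

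$$\mathcal R^2/r^2\ge(1-\eta)^2\,\mathbb E\sum_I\ell\,F_s(\theta_I,v_I+\eta/\ell)-o(1).\tag{2.7}$$

*Step 3: optimization.* The function $F_s$ is bounded and Lipschitz in $v$, and it is continuous in $\theta$ uniformly in $v$. Put $H_s(\theta)=\min_{v\ge0}(F_s(\theta,v)+\lambda v)$. Since $\sum_I\ell v_I\le1$, letting $N\to\infty$, $\eta\to0$ and $J\to\infty$ in this order gives

$$\liminf\mathcal R^2/r^2\ge\int_0^\pi H_s\,d\theta-\lambda.$$

By (2.4) and strict convexity, $F(\theta,v)+\lambda v$ has its unique minimum $H(\theta)$ at $v_*(\theta)$. As $s\uparrow s_*$, the minimizers for $H_s(\theta)$ stay in $[0,H(\theta)/\lambda]$, so monotonicity and compactness give $H_s\uparrow H$. Since $\int H=C_\mu+\lambda$, the first assertion follows.

For fixed designs with weak limit $\omega$ we have $\limsup v_I\le\omega(\bar I)/\ell$, and $F_s$ is non-increasing in $v$. Pass to the limit in (2.7), using Lebesgue's differentiation theorem as $J\to\infty$ and monotone convergence as $s\uparrow s_*$. This gives (2.6). Finally,

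$$\int F(\theta,v)\ge\int H-\lambda\int v\ge C_\mu,$$

and the first inequality is strict unless $v=v_*$ almost everywhere. □

For $\psi(k)=k^4$ all distances from the endpoints contribute equally on a logarithmic scale. Both bounds in this case use the notation

$$\epsilon=\Big(\frac{\ln^2N}{162\pi N}\Big)^{1/3},\qquad a=\epsilon^{1/2}\ln N,\qquad I_j=\tanh\big[(j+u)\eta,(j+u+1)\eta\big),\tag{2.8}$$

where $j\in\mathbb Z$ and $0\le u<1$. Let $\ell_j=|I_j|$, let $\varphi_j$ be the value of $\varphi$ at the left end of $I_j$, and put $\beta_j=(\epsilon\varphi_j^4)^{1/3}$.

On $I_j$ we have $|\ln(\varphi/\varphi_j)|\le\eta$, and therefore $|\ln(\ell_j/\eta\varphi_j^2)|\le2\eta$. The number of cells that meet $\{\varphi>a\}$, or that lie in it, is $J\sim\ln N/(3\eta)$. For these cells $\beta_j/\ell_j\to0$ uniformly.

**Lemma 2.4.** *If $\psi(k)=k^4$, then $\liminf R_N^2/\epsilon^2\ge3$.*

*Proof.* Fix a continuous $s\ge0$ with compact support in $(0,1)$ and $\int x^8s\,dx<1/18$. Take $u=0$ and the $J$ cells in $\{\varphi>a\}$. Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\int\chi\ge1-\eta$, and let $\chi_j$ be its affine copy on $I_j$. For $\xi\in(2\pi/\ell_j)\mathbb N$, use the pair

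$$\sqrt{2/\ell_j}\,\chi_j\cos\xi t,\qquad\sqrt{2/\ell_j}\,\chi_j\sin\xi t,\qquad\text{with }\sigma^2=J\ell_j\,s(\beta_j\xi)/N.$$

The corresponding $e_a$ are $\sqrt{2/\ell_j}\,1_{I_j}\sin\xi t$ and $\sqrt{2/\ell_j}\,1_{I_j}\cos\xi t$. Since $\xi\ell_j\to\infty$ uniformly, we have $|\langle g_a',e_a\rangle|\ge(1-\eta-o(1))\xi$. Note that

$$\frac{J^2\eta^2}{\pi N}\sim18\epsilon^3,$$

and that $\ell_j^2/\beta_j^3$ equals $\eta^2/\epsilon$ up to a factor between $e^{-4\eta}$ and $e^{4\eta}$. Summation over $\xi$ and $j$ gives $\mathbb E\|y'\|^2=O(\epsilon^2)$ and, for large $N$,

$$\mathbb E\|\varphi^4y^{(4)}\|^2\le(1+c\eta)\sum_j\frac{J\ell_j^2\varphi_j^8}{\pi N\beta_j^9}\int x^8s\,dx\le18(1+c\eta)\int x^8s\,dx.$$

This is smaller than 1 for small $\eta$. The variable $\|\varphi^4y^{(4)}\|^2$ is a sum of $J\to\infty$ independent non-negative Gaussian quadratic forms with means $O(1/J)$, so its variance tends to zero.

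By (1.9), $\|y\|_\psi^2\le\|\varphi^4y^{(4)}\|^2+c\|y\|^2$. Moreover $\|y\|\le c\|y'\|$, because $y(\pm1)=0$. Thus Lemma 2.2 applies. If $I_j$ contains $N_j$ nodes, it gives

$$\mathcal R^2\ge(1-c\eta)\frac{J\eta^2}{\pi N\epsilon}\,\mathbb E\sum_j\int\frac{x^2s\,dx}{1+sJN_j/N}-o(\epsilon^2)\ge18(1-c\eta)\epsilon^2\int\frac{x^2s}{1+s}\,dx-o(\epsilon^2).$$

The last step is Jensen's inequality with $\sum N_j\le N$.

Let $\eta\to0$, and then let $s$ increase to $x^{-3}-1$ on $(0,1)$. This is allowed because $\int_0^1x^8(x^{-3}-1)dx=1/18$. The last integral tends to $\int_0^1x^2(1-x^3)dx=1/6$. □

## 3 Error bounds in $L_2$

We first separate the choice of nodes from the choice of an approximation to $D$. For an operator

$$Ay=\int_{-1}^1y(t)\,\mathbf a(t)\,dt$$

with an integrable $L_2$-valued weight $\mathbf a$, put

$$|A|=\int_{-1}^1\|\mathbf a(t)\|\,dt,\qquad\operatorname{bias}(A)=\sup_{\|y\|_\psi\le1}\|y'-Ay\|.$$

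The quantity $|A|$ is a norm. It has the same value when the integral is written in the variable $\theta$.

**Lemma 3.1.** *For every such $A$ there is a linear method with a fixed design for which*

$$\mathcal R^2\le(1+o(1))\big(\operatorname{bias}(A)^2+|A|^2/N\big),$$

*where $o(1)$ does not depend on $A$.*

*Proof.* Let $K=\lceil N^{1/2}\rceil$, $M=\lceil N^{3/4}\rceil$ and $\tau_i=(i-\frac12)\pi/M$ for $1\le i\le M$. With the Fejér kernels $\Phi_K=\sum_k(1-|k|/K)_+e^{ik\theta}$, put

$$W=\frac{M\Phi_M-K\Phi_K}{M-K},\qquad u_i(\theta)=\frac{W(\theta-\tau_i)+W(\theta+\tau_i)}{2M},\qquad Uy=\sum_iy(\cos\tau_i)\,u_i.$$

The midpoint rule is exact for trigonometric polynomials of degree below $2M$, and the Fejér kernels are non-negative. Hence $U$ reproduces polynomials of degree at most $K$, and $\sum_i|u_i|\le(M+K)/(M-K)$. Since $\|P_k\|_C=\sqrt{k+1/2}$, inequality (1.8) with $\nu>2$ gives, on the unit ball,

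$$\|y-Uy\|_C\le c\sum_{k>K}|y_k|\sqrt k\le cK/\psi(K)=o(N^{-1/2}).$$

Put $\mathbf a_i=Au_i$ and $\Sigma=\sum_i\|\mathbf a_i\|\le(1+o(1))|A|$. Measure $N_i=\lceil(N-M)\|\mathbf a_i\|/\Sigma\rceil$ times at $\cos\tau_i$. This uses at most $N$ measurements, and any remaining ones are ignored. With the sample means $\bar Y_i$, take $z=\sum_i\mathbf a_i\bar Y_i$.

The mean of $z$ is $AUy$, which is within $o(N^{-1/2})|A|$ of $Ay$. Its variance is $\sum_i\|\mathbf a_i\|^2/N_i\le\Sigma^2/(N-M)$. □

A *filter* is an even function $\rho\in C_c^\infty(\mathbb R)$ that equals 1 near zero. For $K\ge1$, let $V_K^\rho$ multiply the coefficient of $\cos k\theta$ by $\rho(k/K)$. If $\kappa$ is the Schwartz function with Fourier transform $\rho$, then $V_K^\rho$ is convolution in $\theta$ with $K\kappa(K\,\cdot)$.

Let $T_K$ be the $2\pi$-periodization of this kernel. Then

$$DV_K^\rho y=\int_0^\pi\mathsf k_K(\theta,\tau)\,y(\cos\tau)\,d\tau,\qquad\mathsf k_K(\theta,\tau)=-\frac{T_K'(\theta-\tau)+T_K'(\theta+\tau)}{\sin\theta}.$$

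The numerator vanishes at $\theta=0$ and $\theta=\pi$. Using the mean value theorem near these points, we get

$$|\mathsf k_K(\theta,\tau)|\le\frac{cK^2}{\varphi_K(\theta)}\,(1+K|\theta-\tau|)^{-4},\qquad\varphi_K:=\varphi+1/K.\tag{3.1}$$

Here and in the next lemma, $c$ depends on $\rho$. We repeatedly use the inequality $\varphi_K(\theta)\le\varphi_K(\tau)(1+K|\theta-\tau|)$. We also use the Bernstein, Markov and Nikolskii inequalities for polynomials of degree at most $d$:

$$\|\varphi p'\|\le cd\|p\|,\qquad\|p'\|\le cd^2\|p\|,\qquad\|p\|_C\le cd\|p\|.\tag{3.2}$$

**Lemma 3.2.** *Let $\rho$ be a filter.*

(i) *If $\deg p\le d$ and $d\ge K$, then $\|V_K^\rho p\|\le c(d/K)^{1/2}\|p\|$.*

(ii) *For $0<a\le1$ we have $|1_{\{\varphi\le a\}}DV_K^\rho|\le cK^{3/2}(a+1/K)^{1/2}$.*

(iii) *If $\chi$ is continuous with compact support in $(0,\pi)$, then, as $K\to\infty$,*

$$K^{-3/2}|\chi^2DV_K^\rho|\to\Big(\frac1\pi\int_0^\infty x^2\rho^2dx\Big)^{1/2}\int_0^\pi\chi^2\varphi^{-1/2}d\theta.$$

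(iv) *For fixed $0<x_0<x_1$ we have $DV_K^\rho P_k=\rho(k/K)P_k'+O(1)$, uniformly for $x_0K\le k\le x_1K$ and for $\theta$ in a compact subset of $(0,\pi)$.*

*Proof.* (i) The Cauchy–Schwarz inequality and the decay of $T_K$ give $\|V_K^\rho p\|^2\le c\int_0^\pi p^2\varphi_K\,d\theta$. Splitting at $\varphi=1/d$ and using the last inequality in (3.2), we obtain $\int_0^\pi p^2d\theta\le cd\|p\|^2$.

(ii) Let $d(\tau)$ be the distance from $\tau$ to $\{\varphi\le a\}$. By (3.1),

$$\|1_{\{\varphi\le a\}}\mathsf k_K(\cdot,\tau)\|\le cK^{3/2}\varphi_K(\tau)^{-1/2}(1+Kd(\tau))^{-2}.$$

Now integrate over $\tau$.

(iii) Up to a negligible term, $\|\chi^2\mathsf k_K(\cdot,\tau)\|^2$ equals $K^4\int\chi^4\varphi^{-1}\kappa'(K(\theta-\tau))^2d\theta$. After division by $K^3$, this converges uniformly to $\chi^4(\tau)\varphi(\tau)^{-1}\int\kappa'^2$. Apply Parseval's identity.

(iv) Laplace's formula [18, Theorem 8.21.2] states that, uniformly on compact subsets of $(0,\pi)$,

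$$P_k(\cos\theta)=\sqrt{2/(\pi\sin\theta)}\,\cos\big((k+\tfrac12)\theta-\tfrac\pi4\big)+O(1/k).$$

Insert it in

$$\partial_\theta V_K^\rho P_k=\int K^2\kappa'(K\tau)P_k(\cos(\theta-\tau))\,d\tau.$$

For small $|\tau|$, freezing the amplitude at $\theta$ makes an error $O(1/K+|\tau|)$, whose contribution is $O(1)$. The other $\tau$ are negligible. Thus $\partial_\theta V_K^\rho P_k=\rho(k/K)E_k+O(1)$, where

$$E_k=-(k+\tfrac12)\sqrt{2/(\pi\sin\theta)}\,\sin\big((k+\tfrac12)\theta-\tfrac\pi4\big).$$

A filter equal to 1 on $[0,x_1]$ shows that $\partial_\theta P_k=E_k+O(1)$, and the claim follows. □

The next operator keeps high degrees only near the endpoints. Fix a filter that equals 1 on $[-1,1]$ and is supported in $[-2,2]$, and write $V_K$ for its operators. Put $\Delta_0=V_1$ and $\psi_0=\psi(1)$. For $l\ge1$ put $\Delta_l=V_{2^l}-V_{2^{l-1}}$ and $\psi_l=\psi(2^{l-1})$. For $\varepsilon>0$ define

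$$a_l=\frac{2^l}{\varepsilon\psi_l},\qquad\mathcal K=\{l:a_l\ge2^{-l}\},\qquad A_\varepsilon=\sum_{l\in\mathcal K}1_{\{\varphi\le a_l\}}D\Delta_l.$$

**Lemma 3.3.** *We have $\operatorname{bias}(A_\varepsilon)\le c\varepsilon$ and, for $0<a\le1$,*

$$|1_{\{\varphi\le a\}}A_\varepsilon|\le c\sum_{l\in\mathcal K}2^{3l/2}\big(\min\{a,a_l\}+2^{-l}\big)^{1/2}.\tag{3.3}$$

*Proof.* The bound (3.3) follows from Lemma 3.2 (ii).

Let $y_{[i]}$ be the part of the Legendre series with $2^{i-1}<k\le2^i$, where $y_{[0]}$ contains $k=0,1$. The operator $\Delta_l$ annihilates $y_{[i]}$ for $i<l$. By Lemma 3.2 (i),

$$\|\Delta_ly\|\le c\sum_{i\ge l}2^{(i-l)/2}\|y_{[i]}\|.$$

Inequality (1.8) with $\nu>2$ and Young's inequality now give $\sum_l\psi_l^2\|\Delta_ly\|^2\le c$ on the unit ball. By (3.2), $y'=\sum_lD\Delta_ly$ in $L_2$, and

$$y'-A_\varepsilon y=\sum_{l\in\mathcal K}1_{\{\varphi>a_l\}}D\Delta_ly+\sum_{l\notin\mathcal K}D\Delta_ly.$$

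Since $a_{l+i}\le c2^{-i}a_l$, we have $\sum_{a_l<\varphi}(a_l/\varphi)^2\le c$ at each point. By the Cauchy–Schwarz inequality and (3.2), the squared norm of the first sum is at most

$$c\sum_la_l^{-2}\|\varphi D\Delta_ly\|^2\le c\varepsilon^2\sum_l\psi_l^2\|\Delta_ly\|^2\le c\varepsilon^2.$$

The norm of the second sum is at most $c\sum_{l\notin\mathcal K}4^l/\psi_l$. Its first term is below $\varepsilon$, and the terms decay geometrically by (1.8). □

For $\mu\ge4$ we use $A_\varepsilon$ only in a thin boundary layer, and combine it with Pinsker's filter elsewhere.

**Lemma 3.4.** *Let $4<\mu\le\infty$ and $0<\eta<1$. For large $N$ there is an operator $A$ with*

$$\operatorname{bias}(A)^2\le(b^2+c\eta)r^2,\qquad|A|\le(\sqrt\lambda+c\eta)n^{3/2}.$$

*Proof.* *Step 1: the boundary layer.* Take $\varepsilon=\eta r$ and $4<\nu<\mu$. Since $n/\psi(n)\le r$, inequality (1.8) gives $a_l\le c\eta^{-1}(2^l/n)^{1-\nu}$ whenever $2^l\ge2n$. In particular, $l\in\mathcal K$ implies $2^l\le c_\eta n^{1+1/(\nu-2)}=o(n^{3/2})$.

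Splitting (3.3) at $2^l=Ln$ with $L\ge2$, we obtain

$$n^{-3/2}|1_{\{\varphi\le a\}}A_\varepsilon|\le cL^{3/2}a^{1/2}+c\eta^{-1/2}L^{(4-\nu)/2}+o(1).$$

Choose $L$, and then $a$, so that this is at most $\eta$ for large $N$.

*Step 2: the operator.* Take a finite continuous partition $\chi_0^2+\sum_{j\ge1}\chi_j^2=1$. Here $\chi_0$ is supported in $\{\varphi\le a\}$, and for $j\ge1$ we require $0<\varphi_j\le\varphi\le(1+\eta)\varphi_j$ on the support of $\chi_j$, with some constants $\varphi_j$.

Let $\rho_{*j}$ be $\rho_*$ evaluated at $\varphi=\varphi_j$. Choose filters with

$$\rho_{*j}\le\rho_j\le1\ \text{ on }[0,\infty),\qquad\int_0^\infty x^2\rho_j^2\,dx\le(1+\eta)\int_0^\infty x^2\rho_{*j}^2\,dx.$$

If $\mu=\infty$, we also require that all $\rho_j$ equal 1 on $[0,x_0]$ for some $x_0>1$. Put

$$A=\chi_0^2A_\varepsilon+\sum_{j\ge1}\chi_j^2DV_n^{\rho_j}.$$

By (2.4), $(\pi^{-1}\int x^2\rho_*^2dx)^{1/2}\varphi^{-1/2}=\sqrt\lambda\,v_*$. Step 1 and Lemma 3.2 (iii) therefore give the bound on $|A|$.

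*Step 3: the bias.* By convexity and Lemma 3.3, for $y$ in the unit ball,

$$\|y'-Ay\|^2\le c\eta^2r^2+E(y)^2,\qquad E(y)^2:=\sum_{j\ge1}\|\chi_j(y'-DV_n^{\rho_j}y)\|^2.$$

The seminorm $E$ vanishes on polynomials of degree at most $x_0n$ if all $\rho_j$ equal 1 on $[0,x_0]$.

For the part of $y$ with degrees above $x_1n$, where $x_1\ge1$, use dyadic blocks, (3.2), Lemma 3.2 (i) and (1.8). They bound $E$ on this part by

$$c_\eta\sum_{i\ge0}\frac{2^ix_1n}{\psi(2^ix_1n)}\le c_\eta\frac{x_1n}{\psi(x_1n)}.$$

If $\mu=\infty$, take $x_1=x_0>1$. The bound is then $o(r)$, and the proof is complete. If $\mu<\infty$, choose $x_1$ so large that the bound is at most $\eta r$.

It remains to treat $y=\sum y_kP_k$ with $x_0n<k\le x_1n$, for finite $\mu$. The functions $Q_k=\varphi P_k'/\sqrt{k(k+1)}$, $k\ge1$, form an orthonormal basis of $L_2$. Put

$$f=\sum\psi(k)y_kQ_k,\qquad\mathfrak m_j(x)=x^{1-\mu}(1-\rho_j(x)),$$

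and define $M_j$ by $M_jQ_k=\mathfrak m_j(k/n)Q_k$. Then $\|f\|\le1$. The function $\mathfrak m_j$ is Lipschitz, and $0\le\mathfrak m_j\le b\varphi_j$.

In the range considered, $\sqrt{k(k+1)}/\psi(k)\sim r(k/n)^{1-\mu}$ uniformly, and $\sum|y_k|=O(n/\sqrt N)=o(r)$. Hence Lemma 3.2 (iv) gives

$$\|\chi_j(y'-DV_n^{\rho_j}y)\|\le\frac r{\varphi_j}\|\chi_jM_jf\|+o(r).$$

Multiplication by $t$ is tridiagonal in the basis $\{Q_k\}$, so its commutator with $M_j$ has norm $O(1/n)$. By polynomial approximation, the commutator of $\chi_j$ with $M_j$ tends to zero in norm. The right-hand side is thus at most $rb\|\chi_jf\|+o(r)$. Since $\sum_j\|\chi_jf\|^2\le1$, we obtain $E(y)\le br+o(r)$. □

**Lemma 3.5.** *Let $\psi(k)=k^4$, let $\epsilon$ be as in (2.8), and let $\eta>0$ be small. For large $N$ there is an operator $A$ with*

$$\operatorname{bias}(A)^2\le(1+c\eta)\epsilon^2,\qquad|A|^2/N\le(2+c\eta)\epsilon^2.$$

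*Proof.* *Step 1: the boundary layer.* With $a$ from (2.8), use $A_{\eta\epsilon}$ on $\{\varphi\le a\}$. Its bias is at most $c\eta\epsilon$. Here $a_l\asymp8^{-l}/(\eta\epsilon)$, and $l\in\mathcal K$ implies $2^l=O(\epsilon^{-1/2})$.

Only $O(\ln\ln N)$ indices $l\in\mathcal K$ have $a_l\le a$, and each contributes $O(\epsilon^{-1/2})$ to (3.3). The other indices contribute a geometric sum of the same order. The total is $o(\epsilon^{-1/2}\ln N)$.

*Step 2: a kernel.* Choose a filter with $(1-|x|^3)_+\le\rho\le1$ and $\int_0^\infty x^2\rho^2dx\le1/9+\eta$. This is possible because $\int_0^1x^2(1-x^3)^2dx=1/9$.

Let $H_0$ have the Fourier transform $(1-\rho(x))/x^4$. Away from the origin, $H_0$ is smooth and decays rapidly with all its derivatives. Multiply it by a smooth cutoff equal to 1 on a long interval. This gives a compactly supported $H$, with $H-H_0$ as small as we wish in the Schwartz topology.

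The function $G=\delta_0-H^{(4)}=\kappa+(H_0-H)^{(4)}$ is smooth and compactly supported, and we may assume that

$$\sup_x|x\hat H(x)|\le1+\eta,\qquad\int G'^2\le\frac1{9\pi}+c\eta.$$

Write $G_\beta=\beta^{-1}G(\cdot/\beta)$, and define $H_\beta$ similarly.

*Step 3: the interior.* For the partition (2.8) with shift $u$, approximate $y'$ on $I_j\cap\{\varphi>a\}$ by $(G_{\beta_j}*y)'$. The convolution is in $t$. It involves only an $O(\beta_j)$-neighbourhood $I_j^+$ of $I_j$, and $\beta_j=o(\ell_j)$. The error is

$$\beta_j^4\,(H_{\beta_j})'*y^{(4)}.\tag{3.4}$$

By Plancherel's theorem, its norm on the cell is at most

$$(1+\eta)\beta_j^3\|y^{(4)}\|_{L_2(I_j^+)}\le(1+c\eta)\,\epsilon\,\|\varphi^4y^{(4)}\|_{L_2(I_j^+)}.$$

Let $\bar A$ be the average of these operators over $u\in[0,1)$. The average number of sets $I_j^+$ covering a point is at most $1+o(1)$, uniformly. By convexity, the squared error of $\bar A$ on $\{\varphi>a\}$ is at most $(1+c\eta)\epsilon^2\|\varphi^4y^{(4)}\|^2$.

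For the part of $y$ with degrees above a suitable $k_0(\eta)$, formula (1.9) bounds the last squared norm by $1+\eta$. For the remaining polynomial part, (3.4) equals $\beta_j^4H_{\beta_j}*y^{(5)}=O(\epsilon^{4/3})$. Finally,

$$|\bar A|\le\sup_u\sum_j|I_j^+|\,\beta_j^{-3/2}\Big(\int G'^2\Big)^{1/2}\le(1+c\eta)\frac{\ln N}{3\sqrt{9\pi\epsilon}}.$$

Since $\ln^2N/(81\pi N\epsilon)=2\epsilon^2$, the operator $A=1_{\{\varphi\le a\}}A_{\eta\epsilon}+\bar A$ has the required properties. □

We can now state the main result.

**Theorem 3.6.** *In the model (1.1), let $\psi$ be non-decreasing and satisfy (1.2). Then (1.3), (1.4) and (1.5) hold under the conditions stated there. In each case the asymptotics is attained by linear methods with fixed designs.*

*If $4<\mu\le\infty$ and methods with fixed designs satisfy $\mathcal R\sim R_N$, then the empirical distributions of their nodes converge weakly to $w_\mu(t)\,dt$.*

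*Proof.* The lower bounds are (2.2) and Lemmas 2.3 and 2.4. The upper bounds in (1.4) and (1.5) follow from Lemmas 3.1, 3.4 and 3.5, with $\eta$ tending to zero sufficiently slowly.

Let $2<\mu<4$ and $\varepsilon=m/\sqrt N$, so that $\varepsilon\psi(m)\ge m^2$. By (1.8), $l\in\mathcal K$ implies $2^l\le cm$. The reverse form of (1.8) with $\mu<\nu<4$ gives $\psi_l\ge c(2^l/m)^\nu\psi(m)$ for these $l$. Hence (3.3) with $a=1$ yields

$$|A_\varepsilon|\le c\sum_{2^l\le cm}\frac{4^l}{\sqrt{\varepsilon\psi_l}}\le\frac{c\,m^2}{\sqrt{\varepsilon\psi(m)}}\le cm.$$

Lemmas 3.1 and 3.3 now prove (1.3).

For the last assertion, Lemma 2.3 shows that every weak limit point, written in $\theta$, has absolutely continuous part $v_*\,d\theta$. This part already has mass 1. □

**Remark 3.7.** For $\psi(k)=e^{hk}$ we have $n\sim\ln N/(2h)$, so

$$R_N^2\sim\frac{\Gamma(1/4)^4}{48\pi^2h^3}\,\frac{\ln^3N}{N}.$$

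The optimal density is proportional to $(1-t^2)^{-3/4}$, whatever the value of $h$. We have not determined the constants in (1.3) and (1.6), and among functions of index 4 we have treated only $k^4$.

## 4 Error bounds in the space of continuous functions

In the uniform norm the endpoints dominate for every index $\mu>3$, and a single filter suffices.

**Theorem 4.1.** *In the model (1.1), let $\psi$ be non-decreasing and satisfy (1.2) with $3<\mu\le\infty$. Then $R_N^C\asymp m^2/\sqrt N$, and this order is attained by a linear method with a fixed design. The same order is optimal for the single value $y'(1)$.*

*Proof.* The lower bounds follow from Lemma 2.1, as in (2.2).

Put $\tau_i=(i-\frac12)\pi/(2m)$ for $1\le i\le2m$. Measure

$$N_i=\big\lceil c_0N\,(m\varphi_m(\tau_i))^{-3/2}\big\rceil$$

times at $\cos\tau_i$. Since $\sum_i(m\varphi_m(\tau_i))^{-3/2}\le c$ and $m=o(N)$, this uses at most $N$ measurements if $c_0$ is small and $N$ is large. With the kernel of $DV_m$, define

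$$z(\cos\theta)=\frac\pi{2m}\sum_i\mathsf k_m(\theta,\tau_i)\,\bar Y_i.$$

On noise-free data this formula differentiates polynomials of degree at most $m$ exactly, by exactness of the midpoint rule. By (3.1), its norm as an operator in $C$ is at most $cm^2$. Since $\|P_k'\|_C\le ck^{5/2}$, inequality (1.8) with $\nu>3$ gives

$$\|y'-\mathbb Ez\|_C\le c\sum_{k>m}|y_k|\big(k^{5/2}+m^2k^{1/2}\big)\le\frac{cm^3}{\psi(m)}\le\frac{cm^2}{\sqrt N}.$$

The noise $Z=z-\mathbb Ez$ is a Gaussian trigonometric polynomial of degree below $2m$. By (3.1),

$$\mathbb EZ(\theta)^2\le\frac{cm^4}N\,(m\varphi_m(\theta))^{-1/2}.$$

Nikolskii's inequality for trigonometric polynomials now yields

$$\mathbb E\|Z\|_C^8\le cm\int_0^\pi\mathbb EZ^8\,d\theta\le\frac{cm^{16}}{N^4}\,m\int_0^\pi(m\varphi_m)^{-2}d\theta\le\frac{cm^{16}}{N^4}.$$

This proves the upper bound. □

## 5 The relation to Savitzky–Golay filters and standard grids

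Savitzky–Golay filters are usually applied to equispaced data, while polynomial approximation suggests Chebyshev or Gauss–Legendre nodes. An equispaced $N$-point grid satisfies (2.1) with $\alpha=2$. The $N$-point Chebyshev and Gauss–Legendre grids satisfy it with $\alpha=1$; see [18, Section 6.21].

**Corollary 5.1.** *Suppose that the designs satisfy (2.1), and let the estimators be arbitrary.*

(i) *For $\psi(k)=k^\mu$, the risks in $L_2$ (if $\mu>2$) and in $C$ (if $\mu>3$) are at least*

$$cN^{-\frac{\mu-2}{2\mu-2+\alpha}}\qquad\text{and}\qquad cN^{-\frac{\mu-3}{2\mu-2+\alpha}},$$

*respectively.*

(ii) *For $\psi(k)=e^{hk}$, they are at least $cN^{-1/2}\ln^{1+\alpha/2}N$ and $cN^{-1/2}\ln^{2+\alpha/2}N$, respectively.*

*Proof.* Apply Lemma 2.1 with $K=\lceil N^{1/(2\mu-2+\alpha)}\rceil$ in the first case and with $K=\lfloor\ln N/(4h)\rfloor$ in the second. □

For $\alpha=2$ these are the orders of [10] listed in Table 1, exactly in $L_2$ and up to a logarithmic factor in $C$. Thus no processing of equispaced data improves the $L_2$-orders of [10], and the gain in the table requires moving the nodes.

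For $\alpha=1$ the exponent $(\mu-2)/(2\mu-1)$ is smaller than the optimal one for every $\mu>2$. So Chebyshev and Gauss nodes also lose a power of $N$. For analytic functions their loss in $L_2$ is not detected by a single endpoint perturbation, but it is still unbounded.

**Corollary 5.2.** *Let $\psi$ have index $\mu=\infty$. If the nodes of fixed designs are asymptotically distributed according to the arcsine law, then $\mathcal R/R_N\to\infty$ for every choice of estimators.*

*Proof.* Here $v=1/\pi$, so the right-hand side of (2.6) is $\frac13\int_0^\pi d\theta/\sin\theta=\infty$. On the other hand, $R_N^2\sim C_\infty r^2$ by Theorem 3.6. □
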